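\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cx}{C_{\mathtt{ext}}}
\newcommand{\gM}{\nabla_{\!\M}}
\newcommand{\LM}{\Delta_{\M}}

\title[Optimal control of spin ensembles in a rotating frame]
{Optimal Control of Finite Spin Ensembles in a Heat Bath:
an Elementary Proof in a Rotating Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jensen, Majee, Prohl and Schellnegger showed that a quadratic control problem for
$N$ ferromagnetic particles has a unique strong solution, and that its value
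function is the unique classical solution of the Hamilton-Jacobi-Bellman equation.
We give a short proof. As in their theorems, the noise intensity and the coupling
to the control are non-zero and the terminal cost is $C^2$. The noise rotates each
sphere rigidly, so in a rotating frame the state equation is an ordinary
differential equation with the same derivative bounds as the drift. The Feynman-Kac
expectation can then be differentiated directly, and completing a square finishes
the proof. No parabolic existence or regularity theory, stochastic flow theorem or
tightness argument is used. The target profile need only be continuous for the
classical solution, and bounded and measurable for the unique optimal control.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A configuration of $N$ ferromagnetic particles is a point $x=(x_1,\dots,x_N)$ of
$\M=(\mathbb S^2)^N\subset\R^{3N}$. Two fields act on it:
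\begin{itemize}
\item an internal field $-Qx$, which collects anisotropy, stray field and exchange,
and for which we allow any matrix $Q\in\R^{3N\times3N}$;
\item an exterior field $\Cx u$, where $u\in\R^{3N}$ is the control.
\end{itemize}
With a damping constant $\alpha$, and with cross products taken particle by
particle, put
\[
\Sigma(x)v=x\times v-\alpha\,x\times(x\times v),\qquad
b(x)=\Sigma(x)Qx,\qquad f(x,u)=-b(x)+\Cx\Sigma(x)u .
\]
Let $(\Omega,\mathcal F,\{\mathcal F_s\},\mathbb P)$ be a given stochastic basis
with the usual conditions, and $B$ an $\R^{3N}$-valued $\{\mathcal F_s\}$-Wiener
process. The magnetization obeys the stochastic Landau-Lifschitz-Gilbert equation
\begin{equation}\label{eq:sllg}
\dd m(s)=f\bigl(m(s),u(s)\bigr)\,\dd s+\nu\,m(s)\times\circ\,\dd B(s)
\quad(t<s\le T),\qquad m(t)=x\in\M .
\end{equation}
The Stratonovich chain rule gives $\dd|m_i|^2=0$, so solutions stay on $\M$. A pair
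$(m,u)$ is \emph{admissible} if $u$ is progressively measurable,
$\E\int_t^T|u|^2\,\dd s<\infty$, and $m$ is a continuous adapted solution of
\eqref{eq:sllg}.

\begin{prob}\label{prob}
Let $T,\lambda,\nu>0$, $\alpha,\delta\ge0$, $\Cx\neq0$ and $h\in C^2(\M)$. Let the
target $\widetilde m:[0,T]\to\R^{3N}$ be bounded and measurable, and write
$\ell(s,x)=\delta\,|x-\widetilde m(s)|^2$. Given $(t,x)\in[0,T]\times\M$, minimize
\[
\mathcal J(t,x;m,u)=\E\Bigl[\int_t^T\Bigl(\ell\bigl(s,m(s)\bigr)
+\frac\lambda2|u(s)|^2\Bigr)\dd s+h\bigl(m(T)\bigr)\Bigr]
\]
over all admissible pairs. The infimum is the value function $V(t,x)$.
\end{prob}

These assumptions are in force throughout. They cover every target in
$L^2(0,T;\M)$. A minimizer is called a \emph{strong} solution, because it lives on
the prescribed stochastic basis.

Dunst and Prohl \cite{DP} obtained a weak solution, for which the basis is part of
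the unknown. Jensen, Majee, Prohl and Schellnegger
\cite[Theorems 3.1--3.3]{JMPS} then proved, for $\widetilde m\in C^2([0,T];\M)$,
that there is a unique strong solution, that it is given by an explicit feedback,
and that $V$ is the unique classical solution of the Hamilton-Jacobi-Bellman (HJB)
equation. The conditions $\nu>0$ and $\Cx\ne0$ are implicit in their statements; see
Remark~\ref{rem:degenerate}. They solve \eqref{eq:sllg} by truncation, tightness,
the Jakubowski-Skorokhod theorem and the Gy\"ongy-Krylov criterion. They linearize
the HJB equation by the Hopf-Cole transformation, solve it in a Sobolev-Bochner
space, and invoke parabolic regularity theory in charts. A verification theorem and
a separate stochastic Gronwall estimate give the optimal pair and its uniqueness.

The main difficulty is to produce a solution of class $C^{1,2}$ up to the terminal
time when $h$ is only $C^2$. The standard alternative to parabolic theory is the
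probabilistic construction of solutions of Kolmogorov's backward equation
\cite{GS}. It moves the difficulty into the theorem that the solution of a
stochastic differential equation is twice differentiable in its initial value, with
moment bounds for the derivatives.

In this work we need neither theory. The noise in \eqref{eq:sllg} turns each sphere
by a rotation which depends neither on the state nor on the control. Undoing this
rotation leaves an ordinary differential equation, and since rotations are linear
isometries, no derivative bound changes. In Section~\ref{sec:sllg} this one
observation solves the state equation, in open and in closed loop, and bounds two
derivatives of the uncontrolled flow by \emph{deterministic} constants. In
Section~\ref{sec:hjb} we take the Feynman-Kac formula as a definition and
differentiate under the expectation. A single identity for the cost then gives the
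value function, the optimal pair and its uniqueness. Theorems~\ref{thm:hjb}
and~\ref{thm:ver} contain Theorems 3.1--3.3 of \cite{JMPS} and the representation
formula in Section~4 of that paper, under weaker assumptions on the target.

The individual devices are known. The change of frame is a Doss-Sussmann
transformation \cite{Doss,Sussmann,Kunita}. It was applied to the stochastic
Landau-Lifschitz-Gilbert partial differential equation in \cite{GLT,GGL}, to obtain
finite element schemes and weak martingale solutions, and our rotation process is
that of \cite[Lemma 3.1]{GGL}. The logarithmic transformation is classical in
control theory \cite[Chapter VI]{FS}, \cite{Kappen}; Lehec \cite{Lehec} uses it on
manifolds, relying on the regularity of the heat semigroup. That it applies to
Problem~\ref{prob} was observed in \cite{JMPS}. We obtain the time derivative from
the Markov property in the classical way \cite{GS}. Verification by completing a
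square is also standard; see \cite[Corollary 4.6]{Sritharan} for a recent version
on compact groups, in which a $C^{1,2}$ solution is assumed. Our contribution is to
show that the rotating frame supplies all the existence and regularity which these
arguments require.

\section{The state equation in a rotating frame}\label{sec:sllg}

From stochastic analysis we use It\^o's formula and the unique strong solvability
of linear equations with constant coefficients. We also use two textbook facts
about the initial value problem $\dot Y=F(s,Y)$, $Y(t)=y$, in Euclidean space.
\begin{itemize}
\item[(O1)] If $F$ is measurable in $s$, and the supremum and the Lipschitz constant
of $F(s,\cdot)$ are bounded by an integrable function of $s$, then there is exactly
one absolutely continuous solution. It is the limit of the Picard iterates.
\item[(O2)] If $F$, $D_yF$, $D_y^2F$ are continuous and bounded, then $Y$, $D_yY$,
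$D_y^2Y$ exist, are continuous in $(s,t,y)$, and satisfy the differentiated
equations \cite[Chapter V]{Hartman}.
\end{itemize}

Fix $\chi\in C_c^\infty\bigl((\R^3\setminus\{0\})^N\bigr)$ with $\chi=1$ near $\M$.
Functions and vector fields $\psi$ on $\M$, in particular $b$, $h$ and
$\ell(s,\cdot)$, are extended to $\R^{3N}$ by
$\chi(x)\,\psi(x_1/|x_1|,\dots,x_N/|x_N|)$. This preserves $C^k$ bounds up to a
constant factor. An extended tangent field $g$ satisfies $x_i\cdot g_i(x)=0$ for
all $x$ and $i$.

Define the matrix $A(s)$ by $A(s)v=\nu\,v\times B(s)$. It is skew-symmetric and
block-diagonal, with $3\times3$ blocks. Let $R$ be the block-diagonal solution of
the linear equation
\begin{equation}\label{eq:R}
\dd R=(\circ\,\dd A)\,R,\qquad R(0)=\mathrm{Id}.
\end{equation}
Then $\dd R^\top=-R^\top\circ\dd A$, so $\dd(R^\top R)=0$. After a change on a null
set, every path of $R$ is continuous and consists of orthogonal matrices.

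\begin{lem}\label{lem:frame}
Let $g(s,\cdot)$, $t\le s\le T$, be random $C^1$ tangent vector fields on $\M$,
progressively measurable at each point of $\M$, with
$\int_t^T\|g(s,\cdot)\|_{C^1}\,\dd s<\infty$ almost surely. For $x\in\M$, the
equation
\begin{equation}\label{eq:sde}
\dd X=g(s,X)\,\dd s+\nu\,X\times\circ\,\dd B,\qquad X(t)=x,
\end{equation}
has a unique continuous adapted $\M$-valued solution. It is $X=RY$, where
\begin{equation}\label{eq:ode}
\dot Y(s)=R(s)^\top g\bigl(s,R(s)Y(s)\bigr),\qquad Y(t)=R(t)^\top x .
\end{equation}
\end{lem}

\begin{proof}
For a continuous semimartingale $X$, the product rule gives
\[
\dd(R^\top X)=R^\top\circ\bigl(\dd X-\nu\,X\times\circ\,\dd B\bigr).
\]
Hence $X$ solves \eqref{eq:sde} if and only if $Y=R^\top X$ solves \eqref{eq:ode}.
By (O1), equation \eqref{eq:ode} has exactly one solution for almost every $\omega$.
It is adapted because its Picard iterates are. It stays on $\M$ because
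$\frac{\dd}{\dd s}|Y_i|^2=2X_i\cdot g_i(s,X)=0$.
\end{proof}

Since $\|f(\cdot,u)\|_{C^1}\le C(1+|u|)$, every progressively measurable,
square-integrable control belongs to exactly one admissible pair.

For $X$ as in the lemma and $\psi\in C^{1,2}([0,T]\times\M)$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\dd\psi(s,X)=\Bigl(\partial_s\psi+\frac{\nu^2}2\LM\psi+g\cdot\gM\psi\Bigr)(s,X)\,\dd s
+\nu\,\gM\psi(s,X)\cdot(X\times\dd B).
\end{equation}
Indeed, the It\^o drift of $X$ is $g-\nu^2X$, and its covariance is block-diagonal
with blocks $\nu^2(\mathrm{Id}-X_iX_i^\top)$. Near $\M$ the extension of $\psi$ is
constant in each radial direction, so the terms $-\nu^2X$ and $X_iX_i^\top$
contribute nothing. On $\M$, its Euclidean gradient and Laplacian are the tangential
gradient $\gM\psi$ and the Laplace-Beltrami operator $\LM\psi$. The stochastic
integral in \eqref{eq:ito} has a bounded integrand, and hence mean zero.

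Now take $g=-b$, which corresponds to $u=0$. Solve \eqref{eq:ode} for every $\omega$
and every $(t,x)\in[0,T]\times\R^{3N}$, and put $X^{t,x}=RY$. Let $K$ bound the
operator norms of $Db$ and $D^2b$ on $\R^{3N}$.

\begin{lem}\label{lem:flow}
The uncontrolled flow has the following properties.
\begin{itemize}
\item[(i)] $X^{t,x}(s)$ and its first two $x$-derivatives are continuous in
$(s,t,x)$, and $\|D_x^jX^{t,x}(s)\|\le e^{jKT}$ for $j=1,2$ and every $\omega$.
\item[(ii)] For $t\le s\le r$ we have $X^{t,x}(r)=X^{s,X^{t,x}(s)}(r)$. The family
$\{X^{s,y}(r):r\ge s,\ y\in\R^{3N}\}$ is independent of $\mathcal F_s$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Since $R(s)$ is orthogonal, the first two $y$-derivatives of
$F(s,y)=-R(s)^\top b(R(s)y)$ are also bounded by $K$. By (O2) we have the asserted
continuity, and
\[
\tfrac{\dd}{\dd s}D_xY=D_yF\,D_xY,\qquad
\tfrac{\dd}{\dd s}D_x^2Y=D_yF\,D_x^2Y+D_y^2F\,[D_xY,D_xY],
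\]
with initial values $R(t)^\top$ and $0$. Gronwall's lemma gives
$\|D_xY\|\le e^{K(s-t)}$, and then $\|D_x^2Y\|\le e^{2K(s-t)}-e^{K(s-t)}$.
Multiplication by $R(s)$ does not change these norms.

(ii) The identity follows from uniqueness in (O1). The process
$\widetilde R(r)=R(r)R(s)^\top$ solves the linear equation in \eqref{eq:R} on
$[s,T]$ with $\widetilde R(s)=\mathrm{Id}$. It is therefore a function of the
increments of $B$ after time $s$. So is $X^{s,y}=\widetilde RZ$, because $Z=R(s)Y$
solves $\dot Z=-\widetilde R^\top b(\widetilde RZ)$, $Z(s)=y$.
\end{proof}

\section{Dynamic programming and the optimal pair}\label{sec:hjb}

We first solve the HJB equation by an explicit formula, and then use this solution
to compute the cost of an arbitrary control. A \emph{classical} solution is one in
$C^{1,2}([0,T]\times\M)$.

\subsection{The Hamilton-Jacobi-Bellman equation}
The equation associated with Problem~\ref{prob} is
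\begin{equation}\label{eq:hjb}
\partial_tW+\frac{\nu^2}2\LM W+\ell
+\min_{u\in\R^{3N}}\Bigl\{f(x,u)\cdot\gM W+\frac\lambda2|u|^2\Bigr\}=0,
\qquad W(T,\cdot)=h .
\end{equation}
For $x\in\M$ and $p\in T_x\M$, the vector $-\Sigma(x)^\top p=x\times p-\alpha p$ has
squared length $(1+\alpha^2)|p|^2$. With
$\beta=\Cx^2(1+\alpha^2)/(\lambda\nu^2)>0$, completing the square gives
\begin{equation}\label{eq:square}
f(x,u)\cdot p+\frac\lambda2|u|^2=-b(x)\cdot p-\frac{\beta\nu^2}2|p|^2
+\frac\lambda2\Bigl|u-\frac{\Cx}\lambda(x\times p-\alpha p)\Bigr|^2 .
\end{equation}
Thus the minimum in \eqref{eq:hjb} equals
$-b\cdot\gM W-\frac{\beta\nu^2}2|\gM W|^2$.

\medskip
\noindent\textbf{The Hopf-Cole transformation:}
If $w=e^{-\beta W}$, then $\LM w=-\beta w\,(\LM W-\beta|\gM W|^2)$. Multiplying
\eqref{eq:hjb} by $-\beta w$, we see that $W$ is a classical solution of
\eqref{eq:hjb} if and only if $w$ is a positive classical solution of
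\begin{equation}\label{eq:lin}
\partial_tw+\mathcal L_tw=0,\qquad w(T,\cdot)=e^{-\beta h},\qquad\text{where}\quad
\mathcal L_t=\frac{\nu^2}2\LM-b\cdot\gM-\beta\ell(t,\cdot).
\end{equation}
Our candidate is built from the cost of the uncontrolled path. We \emph{define}
\begin{equation}\label{eq:w}
\begin{gathered}
S(t,x)=\int_t^T\ell\bigl(s,X^{t,x}(s)\bigr)\,\dd s+h\bigl(X^{t,x}(T)\bigr),\\
w(t,x)=\E\,e^{-\beta S(t,x)},\qquad W=-\frac1\beta\log w .
\end{gathered}
\end{equation}

Weak solutions play no part in the construction, but \cite{JMPS} also asserts
uniqueness among them. A \emph{weak} solution is a $v\in L^2(0,T;H^1(\M))$ with
$\partial_tv\in L^2(0,T;H^{-1}(\M))$ which satisfies the equation in \eqref{eq:lin}
in $H^{-1}(\M)$ for almost every $t$, and takes the terminal value. Every $v$ in
this function space is continuous with values in $L^2(\M)$, and $\|v\|_{L^2}^2$ is
absolutely continuous with derivative $2\langle\partial_tv,v\rangle$
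\cite[Lemma 7.3]{Roubicek}.

\begin{thm}\label{thm:hjb}
Under the assumptions of Problem~\ref{prob}, the function $w$ in \eqref{eq:w} is
positive, and $w$ and its first two spatial derivatives are continuous on
$[0,T]\times\M$. If $\widetilde m$ is continuous, then $w$ is the unique classical
solution and the unique weak solution of \eqref{eq:lin}, and $W$ is the unique
classical solution of \eqref{eq:hjb}.
\end{thm}

\begin{proof}
\emph{Step 1: Space derivatives.} The functions $h$ and $\ell(s,\cdot)$ are bounded
in $C^2$, uniformly in $s$. By Lemma~\ref{lem:flow}(i) and the chain rule, $S$,
$D_xS$ and $D_x^2S$ are continuous in $(t,x)$ and bounded by a deterministic
constant. So $w$ is bounded below by a positive constant. By dominated convergence
we may differentiate twice under the expectation, and $w$, $D_xw$, $D_x^2w$ are
continuous. From now on we restrict $w$ to $[0,T]\times\M$.

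\smallskip
\noindent\emph{Step 2: The equation.} Let $\widetilde m$ be continuous. Fix
$x\in\M$, let $t<s$, and put
$G_t(r)=\exp\bigl(-\beta\int_t^r\ell(\rho,X^{t,x}(\rho))\,\dd\rho\bigr)$. By
Lemma~\ref{lem:flow}(ii),
\[
e^{-\beta S(t,x)}=G_t(s)\,e^{-\beta S(s,X^{t,x}(s))},
\]
and the continuous random function $S(s,\cdot)$ is independent of $\mathcal F_s$.
Conditioning on $\mathcal F_s$ gives $w(t,x)=\E[G_t(s)\,w(s,X^{t,x}(s))]$. Apply
\eqref{eq:ito} to the \emph{fixed} $C^2$ function $\psi=w(s,\cdot)$, and the product
rule to $r\mapsto G_t(r)\psi(X^{t,x}(r))$. This yields
\[
\frac{w(t,x)-w(s,x)}{s-t}=\frac1{s-t}\int_t^s
\E\Bigl[G_t(r)\,\bigl(\mathcal L_rw(s,\cdot)\bigr)\bigl(X^{t,x}(r)\bigr)\Bigr]\dd r .
\]
By Step 1 and dominated convergence, the expectation is continuous in $(t,r,s)$, and
at $t=r=s$ it equals $\mathcal L_tw(t,x)$. Letting $s\downarrow t$, and separately
$t\uparrow s$, shows that $\partial_tw$ exists and equals the continuous function
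$-\mathcal L_tw$. Since $S(T,\cdot)=h$, the function $w$ is a classical solution of
\eqref{eq:lin}.

\smallskip
\noindent\emph{Step 3: Uniqueness.} Classical solutions are weak solutions. The
difference $v$ of two weak solutions satisfies $v(T)=0$ and, since $\beta\ell\ge0$,
\[
-\frac{\dd}{\dd t}\|v\|_{L^2}^2
\le-\nu^2\|\gM v\|_{L^2}^2+2\|b\|_\infty\|\gM v\|_{L^2}\|v\|_{L^2}
\le\frac{\|b\|_\infty^2}{\nu^2}\,\|v\|_{L^2}^2 .
\]
Hence $v=0$ by Gronwall's lemma. The assertion about $W$ follows from the Hopf-Cole
transformation.
\end{proof}

\subsection{The verification theorem}
The square in \eqref{eq:square}, taken at $p=\gM W$, vanishes for the feedback
\begin{equation}\label{eq:feedback}
\bar u(t,x)=\frac{\Cx}\lambda\Bigl(x\times\gM W(t,x)-\alpha\,\gM W(t,x)\Bigr).
\end{equation}
By the first part of Theorem~\ref{thm:hjb}, $\bar u$ and its spatial derivative are
continuous and bounded on $[0,T]\times\M$, whether or not $\widetilde m$ is
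continuous.

\begin{thm}\label{thm:ver}
Under the assumptions of Problem~\ref{prob}, let $(t,x)\in[0,T]\times\M$. Every
admissible pair satisfies
\begin{equation}\label{eq:cost}
\mathcal J(t,x;m,u)=W(t,x)
+\frac\lambda2\,\E\int_t^T\bigl|u(s)-\bar u\bigl(s,m(s)\bigr)\bigr|^2\,\dd s .
\end{equation}
The value function is $V=W=-\beta^{-1}\log w$, and Problem~\ref{prob} has a
minimizer $(m^*,u^*)$ with $u^*(s)=\bar u(s,m^*(s))$. If $(m,u)$ is any minimizer,
then $m$ is indistinguishable from $m^*$, and $u=u^*$ holds
$\dd s\otimes\mathbb P$-almost everywhere.
\end{thm}

\begin{proof}
\emph{Step 1: The identity for continuous targets.} By Theorem~\ref{thm:hjb} and
\eqref{eq:square}, for all $u\in\R^{3N}$,
\[
\partial_tW+\frac{\nu^2}2\LM W+f(\cdot,u)\cdot\gM W+\ell+\frac\lambda2|u|^2
=\frac\lambda2|u-\bar u|^2\qquad\text{on }[0,T]\times\M .
\]
Evaluate this at $(s,m(s),u(s))$, integrate over $[t,T]$ and take expectations. By
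\eqref{eq:ito}, the first three terms contribute $\E\,h(m(T))-W(t,x)$. This is
\eqref{eq:cost}.

\smallskip
\noindent\emph{Step 2: Measurable targets.} Choose uniformly bounded continuous
targets $\widetilde m_n\to\widetilde m$ in $L^1(0,T;\R^{3N})$, and mark the
corresponding objects by $n$. Then
$\int_0^T\|\ell_n(s,\cdot)-\ell(s,\cdot)\|_{C^1}\,\dd s\to0$. Neither the admissible
pairs nor the flow $X^{t,x}$ depend on the target. Hence
$\mathcal J_n\to\mathcal J$ and, by Lemma~\ref{lem:flow}(i), $S_n\to S$ and
$D_xS_n\to D_xS$ uniformly in $(t,x,\omega)$. By \eqref{eq:w} and
\eqref{eq:feedback}, $W_n\to W$ and $\bar u_n\to\bar u$ uniformly, so
\eqref{eq:cost} passes to the limit.

\smallskip
\noindent\emph{Step 3: The optimal pair.} Lemma~\ref{lem:frame} applies to the
closed-loop field $g(s,y)=f(y,\bar u(s,y))$ and gives a unique solution $m^*$. The
control $u^*(s)=\bar u(s,m^*(s))$ is bounded, continuous and adapted, so $(m^*,u^*)$
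is admissible. By \eqref{eq:cost}, its cost is $W(t,x)$ and no pair costs less.
Again by \eqref{eq:cost}, any minimizer $(m,u)$ satisfies $u(s)=\bar u(s,m(s))$
almost everywhere. Then $m$ solves the same closed-loop equation, so $m=m^*$ and
$u=u^*$.
\end{proof}

\begin{rem}\label{rem:degenerate}
The formulation of the problem in \cite{JMPS} does not exclude $\nu=0$ or $\Cx=0$,
but the theorems there involve both $\beta$ and $1/\beta$, and so presuppose
$\nu>0$ and $\Cx\ne0$. If $\Cx=0$, the state does not depend on the control, and
$u=0$ is the only optimal control. If $\nu=0$, there need not be a unique minimizer.
Take $N=1$, $Q=0$, $\alpha=\delta=0$, $\Cx=\lambda=1$, $T=\pi$, $h(y)=y\cdot e_3$
and $(t,x)=(0,e_3)$, so that $\dot m=m\times u$. Rotations about $e_3$ preserve
admissibility and cost. A unique minimizer would therefore have $m\equiv e_3$ and
cost at least $1$. But the constant control $u=e_1$ steers $e_3$ to $-e_3$ at cost
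$\frac\pi2-1<1$.
\end{rem}

\end{document}
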